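\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Exact Gaussian mixtures with non-vanishing bandwidth and a weight-free feedback filter for Lorenz-type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
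\maketitle

\begin{abstract}
The decomposition method gives the gain of the feedback particle filter (FPF) in closed form once the posterior is replaced by an equally weighted Gaussian mixture. This replacement is usually regarded as an approximation whose bias disappears only with the bandwidth. We show that it can be made exact for Lorenz-type systems, that is, for linearly observed signals with an energy-conserving quadratic drift, nondegenerate additive noise and a Gaussian-smoothed prior with finite moments. In every dimension and at every noise level, the posterior density is the conditional mean of one Gaussian kernel. Its center obeys an explicit feedback equation, and its bandwidth obeys a scalar Riccati equation. Among polynomial models with such noise and finite moments, only these, up to a change of variables, have a representation of this kind with a nondegenerate covariance that varies at finite speed. The kernels are generated without weights, resampling or rejection, by alternating a forward and a backward feedback equation. A mixture of $N_p$ kernels has $L^1$ error $O(N_p^{-1/2})$, plus a term that tends to zero with the number of sweeps. Suppose in addition that a detectability inequality holds and that an observer tracks each coordinate to a small fixed accuracy, with dimension-free constants. Then a clipped version needs a number of sweeps and an observation window that are logarithmic in the dimension, up to an error governed by the failure probability of the observer.
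\end{abstract}

\begin{IEEEkeywords}
Nonlinear filtering; feedback particle filter; Gaussian mixture; bandwidth; Lorenz system; Gibbs sampler.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{onlinear} filtering (NLF) is concerned with the conditional law of a hidden state given noisy measurements. For a diffusion with additive noise the model is
\begin{equation}\label{model}
\left\{\begin{aligned}
dX_t&=g(X_t)dt+\sigma dB_t,\\
dZ_t&=h(X_t)dt+dW_t,\qquad Z_0=0,
\end{aligned}\right.
\end{equation}
where $X_t\in\R^d$, $Z_t\in\R^m$, and $B,W$ are standard Wiener processes, independent of each other and of the initial data. We write $\cZ_t=\sigma(Z_s:s\le t)$, and $p_t$ for the density of $X_t$ given $\cZ_t$.

Few exact filters are known beyond the linear Gaussian case \cite{Be81}. Particle filters apply in general, but their weights degenerate in high dimension \cite{SKP19}. The feedback particle filter (FPF) of Yang et al.\ \cite{YMM13,YLMM16} replaces the weights by a control. Its gain solves an equation that involves the unknown density, and gain approximations trade bias against variance \cite{TMM20,TM23}. The decomposition method of Wang, Miao and Luo \cite{WML25} and Wang and Luo \cite{WL25}, like the earlier filter of Reich \cite{Re12}, solves this equation in closed form when the density is a Gaussian mixture such as
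\begin{equation}\label{mix}
p^{N_p}(x)=\frac1{N_p}\sum_{i=1}^{N_p}\N(x;\mu^i,\eps^iI).
\end{equation}
What remains approximate is the mixture itself. The paper \cite{WL25} ends with the question of how to choose the bandwidth $\eps$. It also reports, on numerical evidence, good tracking of the Lorenz system and a mild dependence on the dimension.

The bandwidth question goes back to the Gaussian sum filter \cite{AS72}. In the convergence theorems known to us for kernel and mixture approximations of general nonlinear filters, the kernels shrink as their number grows \cite{LO04,CM14,CL15}. Recent work tunes the resulting balance between linearization error and Monte Carlo error \cite{TE26}. Exact mixtures are available for conditionally Gaussian models \cite{CL00,CM17}, but their components are point masses in the conditioning variables.

In this paper we show that this trade-off can be removed for the standard chaotic benchmarks. We consider signals with an energy-conserving quadratic drift and invertible $\sigma$, linear observations, and a Gaussian-smoothed prior with finite moments. The results are as follows.
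\begin{enumerate}
\item The posterior is exactly $p_t=\E[\N(\cdot\,;\mu_t,\eps_tI)\mid\cZ_t]$, where $\mu_t$ solves an explicit feedback equation and $\eps_t>0$ solves a scalar Riccati equation (Theorem \ref{thm-exact}). No smallness or observability condition is needed.
\item Among polynomial models with finite moments, a representation of this kind, with a nondegenerate covariance that varies at finite speed, forces the sensor to be affine and the drift to be quadratic and energy-conserving (Theorem \ref{thm-converse}).
\item Independent, equally weighted kernels are produced by forward and backward feedback sweeps. As the number of sweeps grows, the $L^1$ error of \eqref{mix} becomes $O(N_p^{-1/2})$ in every dimension, with bandwidths that do not depend on $N_p$ (Theorem \ref{thm-alg}).
\item Under a detectability inequality and a coordinatewise tracking assumption, a clipped sweep is a contraction whose rate involves neither $d$ nor the horizon. The error bound has an additive term proportional to the probability that tracking fails (Theorem \ref{thm-rate}). In contrast with localized filters \cite{RvH15}, no spatial structure is used.
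\end{enumerate}

Several ingredients have precedents. The first result is an intertwining in the sense of Rogers and Pitman \cite{RP81}, and dual processes were used for filtering in \cite{PR14}. Hern\'andez, Ranard and Riedel \cite{HRR25} keep Gaussian components from being squeezed by letting their centers diffuse, with an error that comes from a local harmonic approximation. Brigo \cite{Br09} obtains finite-dimensional filters by adapting the drift to the observations. We instead add an adaptive linear sensor, as in stochastic localization \cite{El13}. Reverse-time smoothing equations are classical \cite{AR83}. Gibbs samplers with artificial Gaussian observations appear in \cite{LST21,CS23}. For nonlinear dynamics, the samplers in \cite{CS23} need a Metropolis or particle correction, and the exact sampler in \cite{PKR26} requires a gradient drift. Our sweeps also resemble back-and-forth nudging \cite{AB05}. The new point, to our knowledge, is that energy conservation makes both conditional laws explicit for a nonlinear, non-gradient drift.

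Section \ref{sec-pre} recalls the decomposition gain and fixes the class of models. Section \ref{sec-exact} proves the representation and its converse. Section \ref{sec-alg} gives the algorithm, its convergence and two examples. Section \ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $|v|_A^2=v^TAv$. The divergence is $\nabla^T$. With $a=\sigma\sigma^T$, the forward operator of the signal is $\cL^*p=-\nabla^T(gp)+\frac12\tr(a\nabla^2p)$.

\subsection{The FPF gain of a Gaussian mixture}

A gain for a density $p$ is a solution $K:\R^d\to\R^{d\times m}$ of
\begin{equation}\label{bvp}
\nabla^T(pK)=-(h-p[h])^Tp,\qquad p[h]=\int hp\,dx.
\end{equation}
We need the decomposition method only for linear $h$.

\begin{proposition}[Section III-A, \cite{WL25}]
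Let $h(x)=Hx$, and let $\Gamma_\eps(y)=\frac{y}{2\pi^{d/2}|y|^d}\,\gamma\big(\frac d2,\frac{|y|^2}{2\eps}\big)$, where $\gamma$ is the lower incomplete Gamma function. A gain for \eqref{mix} is given by
\begin{equation}\label{gain}
p^{N_p}(x)K(x)=\frac1{N_p}\sum_{i=1}^{N_p}\Big[\eps^i\N(x;\mu^i,\eps^iI)H^T+\Gamma_{\eps^i}(x-\mu^i)\big(p^{N_p}[h]-H\mu^i\big)^T\Big].
\end{equation}
\end{proposition}

This follows from $\nabla^T\Gamma_\eps=\N(\cdot\,;0,\eps I)$. The gain \eqref{gain} need not be a gradient.

\subsection{Lorenz-type systems}

\begin{assumption*}
\begin{enumerate}
\item[(A1)] $\sigma$ is constant and invertible, and $h(x)=Hx$.
\item[(A2)] $g(x)=g_0+J_0x+F(x,x)$, where $F$ is symmetric and bilinear, and $x^TF(x,x)=0$ for all $x$.
\item[(A3)] $X_0=\mu_0+\sqrt{\eps_0}\,\xi$, where $\eps_0>0$, the law $\pi_0$ of $\mu_0$ has moments of all orders, and $\xi\sim\N(0,I)$ is independent of $\mu_0$.
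\end{enumerate}
\end{assumption*}

Condition (A2) holds for the Lorenz 63 and Lorenz 96 models and for Galerkin truncations of the Navier--Stokes equations \cite{SS15}. The matrix $H$ is arbitrary. Every nondegenerate Gaussian prior satisfies (A3), and $\eps_0$ may always be decreased. If $x^T\Sigma^{-1}F(x,x)=0$ for some $\Sigma\succ0$, the substitution $x\mapsto\Sigma^{-1/2}x$ gives (A2). An affine sensor is reduced to (A1) by subtracting $h(0)t$ from $Z_t$. Since $|x^Tg(x)|\le C(1+|x|^2)$, the signal does not explode.

Let $J(x)=J_0+J_1(x)$, with $J_1(x)=2F(x,\cdot)$, be the Jacobian of $g$. Set
\[
S=J+J^T,\qquad S_1=J_1+J_1^T,\qquad f=\sum_{l=1}^dF({\bf e}_l,{\bf e}_l),
\]
where the ${\bf e}_l$ are the coordinate vectors. Polarizing (A2) gives $x^TF(y,z)+y^TF(z,x)+z^TF(x,y)=0$. Hence $y^TS_1(x)z=-2x^TF(y,z)$, and therefore
\begin{equation}\label{alg}
S_1(x)z=-J_1(z)^Tx,\qquad \tr J_1(x)=-f^Tx.
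\end{equation}

\section{Exact Gaussian Mixtures}\label{sec-exact}

\subsection{The kernel equations}

For a general quadratic drift, $\cL^*$ maps a Gaussian to that Gaussian times a cubic polynomial. Moving the center and changing the covariance produce only Hermite polynomials of degrees one and two. Energy conservation removes the term of degree three.

\begin{proposition}\label{prop-hermite}
Assume (A1)--(A2). Let $\N=\N(x;\mu,\eps I)$, $e=x-\mu$ and $M=\eps^{-2}ee^T-\eps^{-1}I$. Then
\begin{equation}\label{hermite}
\frac{\cL^*\N}{\N}=\frac{e^T\big(g(\mu)+\eps f\big)}{\eps}+\frac12\tr\big[(a+\eps S(\mu))M\big].
\end{equation}
\end{proposition}

\begin{IEEEproof}
We have $\nabla^2\N=M\N$ and $-\nabla^T(g\N)/\N=e^Tg(x)/\eps-\tr J(x)$. Since $g(x)=g(\mu)+J(\mu)e+F(e,e)$ and $e^TF(e,e)=0$,
\[
e^Tg(x)=e^Tg(\mu)+\tfrac12e^TS(\mu)e.
\]
By \eqref{alg}, $\tr J(x)=\frac12\tr S(\mu)-f^Te$. Substitution gives \eqref{hermite}.
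\end{IEEEproof}

Fix any $L>0$. Let $\alpha$ be the least eigenvalue of $a$, let $\eta=\|H\|^2$, and define
\begin{align*}
\ell(\mu)&=2\max\{L,\|S(\mu)\|\},\\
R(\mu,\eps)&=\alpha-\ell(\mu)\eps-\eta\eps^2,\\
D(\mu,\eps)&=a+\eps S(\mu)-\eps^2H^TH-R(\mu,\eps)I.
\end{align*}
Then
\begin{equation}\label{Dpos}
D=(a-\alpha I)+\eps(S+\ell I)+\eps^2(\eta I-H^TH)\succeq\eps LI,
\end{equation}
so $D^{1/2}$ is locally Lipschitz on $\R^d\times(0,\infty)$. With $D_t=D(\mu_t,\eps_t)$, the \emph{kernel equations} driven by $Z$ and an $\R^d$-valued process $\beta$ are
\begin{equation}\label{kernel}
\left\{\begin{aligned}
d\mu_t&=\big(g(\mu_t)+\eps_tf\big)dt+\eps_tH^T(dZ_t-H\mu_tdt)+D_t^{1/2}d\beta_t,\\
\dot\eps_t&=\alpha-\ell(\mu_t)\eps_t-\eta\eps_t^2 .
\end{aligned}\right.
\end{equation}
The feedback gain $\eps_tH^T$ is the first term of the decomposition \eqref{gain}. The second equation is the bandwidth rule.

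\begin{proposition}\label{prop-moments}
Assume (A1)--(A3). Suppose that either $(Z,\beta)$ or $(Z-\int_0^\cdot H\mu_sds,\beta)$ is a standard Wiener process independent of $\mu_0$. Then \eqref{kernel} does not explode, and $\sup_{t\le T}(|\mu_t|+\eps_t^{-1})$ has moments of all orders for every $T$.
\end{proposition}

\begin{IEEEproof}
We have $R\le\alpha$, and $R\ge0$ whenever $\ell\eps\le\alpha/2$ and $\eta\eps^2\le\alpha/2$. Thus
\begin{equation}\label{epsbound}
\eps_t\le\eps_0+\alpha t,\qquad
\frac1{\eps_t}\le\max\Big\{\frac1{\eps_0},\ \sqrt{\frac{2\eta}\alpha},\ \frac2\alpha\sup_{s\le t}\ell(\mu_s)\Big\}.
\end{equation}
In both cases, on $[0,T]$, the inner product of $\mu_t$ with its drift is at most $C(1+|\mu_t|^2)$ by (A2). The trace of its diffusion matrix is at most $C(1+|\mu_t|)$. It\^o's formula with the Burkholder--Davis--Gundy and Gronwall inequalities bounds all moments of $\sup_{t\le T}|\mu_t|$. Since $\ell$ has linear growth, \eqref{epsbound} gives the rest.
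\end{IEEEproof}

\subsection{The representation of the posterior}

Given a continuous path $x$ and a standard Wiener process $V$, the \emph{forward equation with input $x$} is \eqref{kernel} with
\begin{equation}\label{forward}
d\beta_t=\eps_t^{-1}D_t^{1/2}(x_t-\mu_t)dt+dV_t .
\end{equation}
Since $\eps_t$ is $C^1$, the integral $\int\eps_tH^TdZ_t$ is defined by integration by parts. The equation therefore makes sense for fixed paths $x$ and $Z$. Given $(\mu_t,\eps_t)_{t\le T}$, the \emph{backward equation} is
\begin{equation}\label{backward}
d\tilde X_s=-\Big[g(\tilde X_s)+\eps_{T-s}^{-1}\,a\big(\tilde X_s-\mu_{T-s}\big)\Big]ds+\sigma d\tilde B_s,\qquad \tilde X_0\sim\N(\mu_T,\eps_TI),
\end{equation}
with an independent Wiener process $\tilde B$. It does not explode, by (A2).

\begin{theorem}[Exact representation]\label{thm-exact}
Assume (A1)--(A3). Let $(\mu_t,\eps_t)$ solve the forward equation with input $X$, starting from the pair $(\mu_0,\eps_0)$ in (A3), with $V$ independent of $(\mu_0,\xi,B,W)$. This solution is global and has the moments stated in Proposition \ref{prop-moments}. For every $T>0$, given $\cG_T=\sigma(Z_t,\mu_t:t\le T)$, the reversed signal $(X_{T-s})_{s\le T}$ has the law of \eqref{backward}. In particular $X_T$ is conditionally $\N(\mu_T,\eps_TI)$, and
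\begin{equation}\label{rep}
p_T(x)=\E\big[\N(x;\mu_T,\eps_TI)\,\big|\,\cZ_T\big].
\end{equation}
\end{theorem}

\begin{remark}
The process $\beta$ in \eqref{forward} is the innovation of a virtual linear sensor $\eps_t^{-1}D_t^{1/2}X_tdt+dV_t$. This sensor measures most strongly in the directions in which the conditional law would otherwise spread. With it, the nonlinear signal has an exact filter of dimension $d+1$. Formula \eqref{rep} averages the virtual measurements out.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm-exact}]
\emph{1) Reference measure.} Under $\Q$, let the signal $X$, the variable $\mu_0\sim\pi_0$ and two standard Wiener processes $Z,\beta$ be independent. Put $Y=(\mu_0,\beta)$ and solve \eqref{kernel}, which is possible by Proposition \ref{prop-moments}. Since $D_t$ is invertible, $(Z,Y)$ and $(Z,\mu)$ generate the same filtration. Write $\N_t=\N(\cdot\,;\mu_t,\eps_tI)$ and $q_t(x)=\eps_t^{-1}D_t^{1/2}(x-\mu_t)$, and set
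\begin{align*}
\Lambda_t&=\exp\Big(\int_0^t(HX_s)^TdZ_s-\frac12\int_0^t|HX_s|^2ds\Big),\\
w_t&=\exp\Big(\int_0^t(H\mu_s)^TdZ_s-\frac12\int_0^t|H\mu_s|^2ds\Big),\\
G_t&=\frac{\N_0(X_0)}{p_0(X_0)}\exp\Big(\int_0^tq_s(X_s)^Td\beta_s-\frac12\int_0^t|q_s(X_s)|^2ds\Big).
\end{align*}

\emph{2) The equation of the kernel.} In the notation of Proposition \ref{prop-hermite},
\[
\nabla_\mu\N=\eps^{-1}e\,\N,\qquad\nabla_\mu^2\N=M\N,\qquad\partial_\eps\N=\tfrac12(\tr M)\N.
\]
The covariation rate of $\mu_t$ is $\eps_t^2H^TH+D_t$, and $\eps_t^2H^TH+D_t+\dot\eps_tI=a+\eps_tS(\mu_t)$. It\^o's formula and \eqref{hermite} give, for each $x$,
\[
d\N_t=\cL^*\N_t\,dt+\N_t\,(He)^T(dZ_t-H\mu_tdt)+\N_t\,q_t^Td\beta_t .
\]
Hence the quadratic polynomial $\psi_t=\log\N_t$ satisfies
\begin{align}\label{psi}
d\psi_t={}&\Big[\tfrac12\tr(a\nabla^2\psi_t)+\tfrac12|\nabla\psi_t|_a^2-g^T\nabla\psi_t-\nabla^Tg\Big]dt\notag\\
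&+(Hx)^TdZ_t-\tfrac12|Hx|^2dt+q_t^Td\beta_t-\tfrac12|q_t|^2dt-d\log w_t .
\end{align}

\emph{3) Time reversal.} Let $\mathbb W$ be the $\sigma$-finite law of $(x+\sigma B_t)_{t\le T}$ with $x$ distributed according to Lebesgue measure. It is invariant under time reversal. By Girsanov's theorem and non-explosion, the law of the signal is $p_0(X_0)e^{\mathcal I}\,\mathbb W$, where
\[
\mathcal I=\int_0^Tg^Ta^{-1}dX_t-\frac12\int_0^T|g|_{a^{-1}}^2dt
\]
and the integrands are evaluated at $X_t$.

Fix $(Z,Y)$, and let $\mathsf B$ be the law of $(\tilde X_{T-t})_{t\le T}$ under \eqref{backward}. The drift in \eqref{backward} is $\tilde g_{T-s}$, where $\tilde g_t=-g+a\nabla\psi_t$. Let $v_t(x)$ be a polynomial vector field whose coefficients are continuous functions of $t$. Under $\mathbb W$, its It\^o integral along the reversed path equals
\[
-\int_0^Tv_t^TdX_t-\int_0^T\tr(a\nabla v_t)\,dt .
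\]
For $C^1$ coefficients this holds because the Stratonovich integral changes sign. The general case follows by uniform approximation. Girsanov's theorem in reversed time therefore gives $\mathsf B=\N_T(X_T)e^{\tilde{\mathcal I}}\,\mathbb W$, where
\[
\tilde{\mathcal I}=-\int_0^T\tilde g_t^Ta^{-1}dX_t-\int_0^T\Big[\nabla^T\tilde g_t+\frac12|\tilde g_t|_{a^{-1}}^2\Big]dt .
\]
Subtracting,
\begin{equation}\label{Idiff}
\mathcal I-\tilde{\mathcal I}=\int_0^T\nabla\psi_t^TdX_t+\int_0^T\Big[\tr(a\nabla^2\psi_t)+\tfrac12|\nabla\psi_t|_a^2-g^T\nabla\psi_t-\nabla^Tg\Big]dt .
\end{equation}

Now apply It\^o's formula to $\psi_t(X_t)$ under the product of $\mathbb W$ and the $\Q$-law of $(Z,Y)$. The coefficients of $\psi_t$ have zero covariation with $X$. So $d[\psi_t(X_t)]$ is \eqref{psi} at $x=X_t$, plus $\nabla\psi_t^TdX_t+\frac12\tr(a\nabla^2\psi_t)dt$. Comparison with \eqref{Idiff} yields
\[
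\psi_T(X_T)-\psi_0(X_0)=\mathcal I-\tilde{\mathcal I}+\log\frac{\Lambda_TG_T}{w_TG_0},
\]
that is, $\Lambda_TG_T\,p_0(X_0)e^{\mathcal I}=w_T\,\N_T(X_T)e^{\tilde{\mathcal I}}$. Integrating against $\mathbb W$ gives, for measurable $\phi\ge0$,
\begin{equation}\label{key}
\E_\Q\big[\Lambda_TG_T\,\phi(X)\,\big|\,Z,Y\big]=w_T\int\phi\,d\mathsf B .
\end{equation}

\emph{4) Conclusion.} Let $\tau_n=\inf\{t:|\mu_t|\ge n\}$. Under $w_{T\wedge\tau_n}\Q$, the kernel equations are in the second case of Proposition \ref{prop-moments} up to time $\tau_n$. Hence $\E_\Q[w_T1_{\{\tau_n>T\}}]\to1$, and $\E_\Q w_T=1$. By \eqref{key} with $\phi=1$,
\begin{equation}\label{PQ}
\PP=\Lambda_TG_T\,\Q
\end{equation}
is a probability measure. Under $\PP$, the pair $(\mu_0,X_0)$ has the law in (A3). By Girsanov's theorem, $B$, $W=Z-\int HX_sds$ and $V=\beta-\int q_s(X_s)ds$ are independent Wiener processes, independent of this pair. By pathwise uniqueness, $\PP$ is the law of the system in the statement, which therefore does not explode.

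Bayes' formula and \eqref{key} identify $\mathsf B$ as the conditional law of $X$ given $\cG_T$. The tower property gives \eqref{rep}. Finally, the $\PP$-law of $(Z,Y)$ has density $w_T$ with respect to its $\Q$-law, so the second case of Proposition \ref{prop-moments} supplies the moments.
\end{IEEEproof}

\subsection{The converse}

Every law is a mixture of point masses, so a converse must restrict how fast the covariances change. Let $\Sigma\succ0$. We say that \eqref{model} has the \emph{mixture property at $\Sigma$} if the following holds for every prior $p_0=\N(\mu,\Sigma)$, $\mu\in\R^d$. There is a constant $C$ and, for each $t\in(0,1]$, a random pair $(\mu_t,\Sigma_t)$ with $\Sigma_t\succeq0$, possibly on an extended probability space, such that
\begin{equation}\label{mp}
p_t=\E\big[\N(\mu_t,\Sigma_t)\,\big|\,\cZ_t\big]\ \text{ as measures},\qquad\E\|\Sigma_t-\Sigma\|^2\le C^2t^2 .
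\end{equation}
Nothing is assumed about how the pair is generated.

\begin{theorem}[Characterization]\label{thm-converse}
Let $g$ and $h$ be polynomial, let $\sigma$ be constant and invertible, and let $\Sigma\succ0$. Suppose that, from each prior $\N(\mu,\Sigma)$, the signal does not explode and has moments of all orders that are bounded on $[0,1]$. Then the mixture property holds at $\Sigma$ if and only if $h$ is affine, $\deg g\le2$, and the quadratic part of $g$ satisfies $x^T\Sigma^{-1}F(x,x)\equiv0$.
\end{theorem}

\begin{IEEEproof}
After a linear change of variables, $\Sigma=I$. Sufficiency is Theorem \ref{thm-exact} with $\eps_0=1$, since $|\eps_t-1|\le C't(1+\sup_{s\le1}|\mu_s|)$.

For necessity, let $\chi_k(x)=\exp(ik^T(x-\mu)+|k|^2/2)$ for $k\in\R^d$. For a polynomial $P$, let $\bar P=P*\N(0,I)$. This polynomial has the same leading part as $P$, and $\E[P(X_0)\chi_k(X_0)]=\bar P(\mu+ik)$. By Dynkin's formula,
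\begin{equation}\label{Theta}
\E\chi_k(X_t)=1+t\Theta(k)+o(t),\qquad\Theta(k)=ik^T\bar g(\mu+ik)-\tfrac12|k|_a^2 .
\end{equation}
Let $A\in\cZ_t$ and $u=\frac12k^T(\Sigma_t-I)k$. By \eqref{mp}, $\E[1_A\chi_k(X_t)]=\E[1_Ae^{ik^T(\mu_t-\mu)}e^{-u}]$. As $u\ge-|k|^2/2$, we have $|e^{-u}-1|\le|u|+e^{|k|^2/2}u^2$. Thus, for fixed $k$ and uniformly in $A$,
\begin{equation}\label{cf}
\Big|\E[1_A\chi_k(X_t)]-\E\big[1_Ae^{ik^T(\mu_t-\mu)}\big]\Big|\le C|k|^2t+O(t^2).
\end{equation}

\emph{1) The sensor.} Take $A=\{\pm Z_{t,j}>0\}$, where $Z_{t,j}$ is the $j$th component of $Z_t$. With $\Phi$ the standard normal distribution function,
\[
\PP(A\mid X)=\Phi\Big(\pm t^{-1/2}\int_0^th_j(X_s)ds\Big)=\frac12\pm\sqrt{\frac t{2\pi}}\,h_j(X_0)+o(\sqrt t)\quad\text{in }L^1 .
\]
Together with \eqref{Theta}, this gives
\[
\E[1_A\chi_k(X_t)]=\frac12\pm\sqrt{\frac t{2\pi}}\,\bar h_j(\mu+ik)+o(\sqrt t).
\]
By \eqref{cf}, the real part of the left-hand side is at most $\PP(A)+O(t)$, and $\PP(A)$ is its value at $k=0$. Using both signs, $\operatorname{Re}\bar h_j(\mu+ik)=\bar h_j(\mu)$ for all $k$ and $\mu$. The second-order term in $k$ gives $\nabla^2\bar h_j\equiv0$. So $h$ is affine.

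\emph{2) The drift.} This step is a version of Pawula's theorem \cite{Pa67}. For $|z|=1$ and an integer $n\ge1$,
\[
|1-z^n-n(1-z)|\le\tfrac12n(n-1)|1-z|^2=n(n-1)\operatorname{Re}(1-z).
\]
Hence every characteristic function satisfies $|1-\varphi(nk)|\le n^2|1-\varphi(k)|$. Apply this to the characteristic function of $\mu_t-\mu$, divide by $t$, and use \eqref{Theta} and \eqref{cf} with $A$ the whole space. Letting $t\to0$,
\[
|\Theta(nk)|\le n^2\big(|\Theta(k)|+2C|k|^2\big)\quad\text{for all $n$ and $k$}.
\]
The polynomial $\Theta$ therefore has degree at most two. Equivalently, $(x-\mu)^T\bar g(x)$ has degree at most two in $x$, for every $\mu$. Subtracting this expression for two values of $\mu$ gives $\deg\bar g\le2$. Its cubic part is then $x^TF(x,x)$, which must vanish.
\end{IEEEproof}

\section{A Weight-Free Feedback Filter}\label{sec-alg}

\subsection{Algorithm}

The forward equation in Theorem \ref{thm-exact} takes the unknown signal as its input. Algorithm \ref{alg1} uses the output of the backward equation instead. Each particle is computed independently, from $Z$ alone.

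\begin{algorithm}[ht]
\caption{Forward--backward feedback filter on $[0,T]$}\label{alg1}
\begin{algorithmic}[1]
\FOR{$i=1$ to $N_p$}
\STATE Simulate a path $x$ of the signal, independently of $Z$
\FOR{$k=1$ to $n$}
\STATE Draw $\mu_0$ from the law proportional to $\N(x_0;\mu,\eps_0I)\pi_0(d\mu)$
\STATE Solve the forward equation \eqref{kernel}, \eqref{forward} with input $x$ and fresh noise
\STATE Solve the backward equation \eqref{backward} with fresh noise, and set $x_t=\tilde X_{T-t}$
\ENDFOR
\STATE Output the kernel $(\mu^i,\eps^i)=(\mu_T,\eps_T)$ and the particle $X_T^i=x_T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a Gaussian prior, line 4 is a Gaussian draw. We call lines 4--6 a \emph{sweep}.

\begin{theorem}[Convergence at the parametric rate]\label{thm-alg}
Assume (A1)--(A3) and fix $T$. For almost every $Z$, a sweep preserves the conditional law of $(X_t)_{t\le T}$ given $\cZ_T$, and the law of the path $x$ converges to it in total variation as $n\to\infty$. There are a constant $C$ and a sequence $\Delta_n\to0$, depending on the model, $L$ and $T$ but not on $N_p$, such that the mixture \eqref{mix} of the output kernels satisfies
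\[
\E\big\|p^{N_p}-p_T\big\|_{L^1}\le\frac C{\sqrt{N_p}}+\Delta_n .
\]
\end{theorem}

\begin{IEEEproof}
Condition on $Z$, and let $\Pi$ be the conditional law of $(X,Y)$ in Theorem \ref{thm-exact}. By construction, lines 4--5 sample $Y$ given $X$ under $\Pi$. By Theorem \ref{thm-exact}, line 6 samples $X$ given $Y$. So a sweep is a Gibbs step, and it preserves the $X$-marginal $\Pi_X$.

By \eqref{PQ}, $\Pi$ is equivalent to the product of the $\Q$-laws of $X$ and $Y$. In particular, the law in line 2 has a density $\rho$ with respect to $\Pi_X$. Let $E_X$ and $E_Y$ be the conditional expectations under $\Pi$ given $X$ and given $Y$. After $n$ sweeps the density is $(E_XE_Y)^n\rho$. By von Neumann's alternating projection theorem, $(E_XE_Y)^n$ converges strongly in $L^2(\Pi)$ to the projection onto the variables that are functions both of $X$ and of $Y$. These are the constants, because $\Pi$ is equivalent to a product measure. The operators are contractions on $L^1(\Pi)$, so by approximation $(E_XE_Y)^n\rho\to1$ in $L^1(\Pi)$.

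It follows that the output kernels can be coupled with conditionally independent exact draws of $(\mu_T,\eps_T)$, so that each differs from its partner with a probability $\Delta_n/2\to0$. This changes the mixture by at most $\Delta_n$ in expected $L^1$ norm. By \eqref{rep}, the mixture of exact draws is conditionally unbiased. By the Cauchy--Schwarz inequality, its expected $L^1$ error is at most
\[
\frac1{\sqrt{N_p}}\int\big(\E\,\N_T(x)^2\big)^{1/2}dx\le\frac{C_d}{\sqrt{N_p}}\Big(\E\int(1+|x|)^{d+1}\N_T(x)^2dx\Big)^{1/2}.
\]
The last expectation is finite by the moment bounds in Theorem \ref{thm-exact}.
\end{IEEEproof}

\begin{remark}
Replace the averages in \eqref{mix} and \eqref{gain} by conditional expectations over $(\mu_T,\eps_T)$ given $\cZ_T$. By \eqref{rep} and Fubini's theorem, the result is a gain for the true posterior $p_T$. Since $|\Gamma_\eps|\le C_d\,\eps^{-(d-1)/2}$, all the averaged quantities are square integrable. So, with exact draws, the decomposition formula \eqref{gain} approximates this gain at each $x$ with error $O(N_p^{-1/2})$ in probability.
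\end{remark}

\subsection{The number of sweeps in high dimension}

Theorem \ref{thm-alg} gives no rate in $n$, and its constant may grow quickly with $d$. We now obtain explicit bounds when a rough estimate of the state is available. Let $\eps$ be the positive root of
\begin{equation}\label{epsstar}
\alpha=2L\eps+\eta\eps^2 ,
\end{equation}
and suppose that (A3) holds with $\eps_0=\eps$. Let $\hat X$ be a continuous $\cZ_t$-adapted process, which we call the observer. For $r>0$ put
\[
\cC_t=\{x:|x-\hat X_t|_\infty\le r\},\qquad\delta=\PP(X_t\notin\cC_t\text{ for some }t\le T).
\]

\begin{assumption*}
There are $b>0$, $\zeta\in[0,1]$ and $\lambda\in(0,L]$ such that, almost surely and for all $t\le T$:
\begin{enumerate}
\item[(B1)] $\|J_1(x)\|\le b|x|_\infty$ and $\|J_1(x)\|_{\HS}\le b|x|$ for all $x$, and $\|S(x)\|\le L$ for $x\in\cC_t$;
\item[(B2)] $\eps H^TH-\zeta S(\hat X_t)-\zeta^2\eps^{-1}a\succeq\lambda I$;
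\item[(B3)] $\sqrt\eps\le r\le\lambda/(100b)$.
\end{enumerate}
\end{assumption*}

Some $b$ always exists, and $b=4$ works for Lorenz 96 in every dimension. Condition (B2) is a detectability inequality, under which unobserved directions must contract. Condition (B3) involves the accuracy of the observer in each coordinate, and not its Euclidean error. Set $\kappa=\|a\|/(\eps\lambda)$. Then $\kappa\ge2$ by \eqref{epsstar}.

Let $[x]$ denote $x-\hat X_t$ with each coordinate clipped to $[-r,r]$. Write $\hat J=J(\hat X_t)$, $\hat S=S(\hat X_t)$ and $\hat D=a+\eps\hat S-\eps^2H^TH$, and define
\begin{align*}
g_t^c(x)&=g(\hat X_t)+\hat J(x-\hat X_t)+F([x],[x]),\\
D_t^c(\mu)&=\hat D+\eps S_1([\mu]),\\
U_t^c(x,\mu)&=\eps^{-1}\hat D(x-\mu)+S_1([\mu])([x]-[\mu]).
\end{align*}
For $x,\mu\in\cC_t$ we have $R(\mu,\eps)=0$, and these three quantities equal $g(x)$, $D(\mu,\eps)$ and $\eps^{-1}D(\mu,\eps)(x-\mu)$. By \eqref{Dpos}, both $\hat D$ and $D_t^c(\mu)$ are $\succeq\eps LI$, for every $\mu$.

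Fix a window $[t_0,T]$ of length $\tau\le T$. A \emph{clipped sweep} solves
\begin{equation}\label{clipped}
d\mu_t=\big[g_t^c(\mu_t)+\eps f+U_t^c(x_t,\mu_t)\big]dt+\eps H^T(dZ_t-H\mu_tdt)+D_t^c(\mu_t)^{1/2}dV_t
\end{equation}
on this window. It then solves \eqref{backward} for $s\le\tau$, with the constant bandwidth $\eps$ and with $g_{T-s}^c$ in place of $g$. The \emph{clipped algorithm} starts from the path $x=\hat X$ and performs $n$ such sweeps, each with $\mu_{t_0}=\hat X_{t_0}$.

For a random path $v$ define
\[
\cE(v)=\E\int_{t_0}^T\omega_t\Big(\eps^{-1}|v_t|_{\hat D}^2+\frac\lambda2|v_t|^2\Big)dt,\qquad\omega_t=e^{-\lambda(T-t)/10}.
\]
Since $\lambda\le L\le\alpha/(2\eps)$,
\begin{equation}\label{upper}
\eps^{-1}\hat D+\tfrac\lambda2I\preceq2\kappa\lambda I .
\end{equation}

\begin{proposition}[Contraction]\label{prop-contr}
Assume (A1)--(A2) and (B1)--(B3). Run two clipped sweeps with the same $Z$ and the same noises, including the standard normal vector used to draw $\tilde X_0$. Suppose that these noises are independent of $Z$, the two inputs and the two starting centers. Let $v$, $z$ and $v'$ be the differences of the inputs, of the centers and of the output paths. Then
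\[
\max\Big\{\E|z_T|^2,\ \Big(1+\frac1{5\kappa}\Big)\cE(v')\Big\}\le\cE(v)+e^{-\lambda\tau/10}\,\E|z_{t_0}|^2 .
\]
\end{proposition}

\begin{IEEEproof}
\emph{1) The forward equation.} Clipping is $1$-Lipschitz. By (B1),
\[
|F(y,y)-F(y',y')|=\tfrac12|J_1(y+y')(y-y')|\le br|y-y'|\qquad\text{if }|y|_\infty,|y'|_\infty\le r .
\]
Also $\|S_1([\mu])\|\le2br$, and \eqref{alg} gives $|S_1(y)u|\le b|u|_\infty|y|$. Hence the nonlinear part of the drift in \eqref{clipped} differs between the two runs by at most
\[
br|z|+2br(|v|+|z|)+2br|z|=5br|z|+2br|v| .
\]
If $A,A'\succeq\eps LI$, then $\|A^{1/2}-A'^{1/2}\|_{\HS}\le\|A-A'\|_{\HS}/(2\sqrt{\eps L})$, as one sees by taking matrix entries between the two eigenbases. So the It\^o correction to $|z|^2$ is at most $\eps b^2|z|^2/L\le br|z|^2$, by (B3). The terms in $dZ$ cancel. The drift of $|z|^2$ is therefore at most
\[
z^T\hat Sz-2\eps|Hz|^2+2\eps^{-1}z^T\hat D(v-z)+13br|z|^2+2br|v|^2 .
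\]
Now use $2z^T\hat D(v-z)=|v|_{\hat D}^2-|z|_{\hat D}^2-|v-z|_{\hat D}^2$, the definition of $\hat D$, and $\hat D\succeq\eps LI$. The drift is at most
\[
\eps^{-1}\big(|v|_{\hat D}^2-|z|_a^2\big)-L|v-z|^2+13br|z|^2+2br|v|^2 .
\]
The weight $\omega_t$ adds $\lambda|z|^2/10$. By (B3),
\[
(13br+\lambda/10)|z|^2+2br|v|^2\le0.46\lambda|v-z|^2+0.48\lambda|v|^2 .
\]
Since $\lambda\le L$, integration and localization give
\begin{equation}\label{fw}
\E|z_T|^2+\E\int_{t_0}^T\omega_t\eps^{-1}|z_t|_a^2dt\le\cE(v)+e^{-\lambda\tau/10}\,\E|z_{t_0}|^2 .
\end{equation}

\emph{2) The backward equation.} The noise cancels. In forward time $v'_T=z_T$, and $\dot v'$ equals $\hat Jv'+\eps^{-1}a(v'-z)$ up to a term of norm at most $br|v'|$. We use $2(1-\zeta)v'^Taz\le(1-\zeta)^2|v'|_a^2+|z|_a^2$ and then (B2)--(B3):
\begin{align*}
(1-\zeta)\frac d{dt}|v'|^2&\ge v'^T\Big[(1-\zeta)\hat S+\frac{1-\zeta^2}\eps a\Big]v'-\eps^{-1}|z|_a^2-2br|v'|^2\\
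&\ge\eps^{-1}|v'|_{\hat D}^2+0.98\lambda|v'|^2-\eps^{-1}|z|_a^2 .
\end{align*}
Since $\omega$ is increasing and $\omega_T=1$, we have $\int_{t_0}^T\omega_t\frac d{dt}|v'_t|^2dt\le|z_T|^2$. Thus
\[
\cE(v')+0.48\lambda\,\E\int_{t_0}^T\omega_t|v'_t|^2dt
\]
is bounded by the left-hand side of \eqref{fw}. By \eqref{upper}, its second term is at least $\cE(v')/(5\kappa)$.
\end{IEEEproof}

\begin{theorem}[Number of sweeps]\label{thm-rate}
Assume (A1)--(A3) with $\eps_0=\eps$ as in \eqref{epsstar}, and (B1)--(B3). Let $0<\tau\le T$ and $n\ge1$. Let $p_T^{(n)}$ be the density, given $\cZ_T$, of a particle $X_T^i$ produced by the clipped algorithm. Then
\begin{equation}\label{rate}
\E\big\|p_T^{(n)}-p_T\big\|_{L^1}\le5r\sqrt{\frac{\kappa d}\eps}\Big(e^{-n/(12\kappa)}+e^{-\lambda\tau/20}\Big)+6n\delta .
\end{equation}
For $N_p$ particles computed with independent noises and any measurable $|\phi|\le1$, the error $\E\big|N_p^{-1}\sum_i\phi(X_T^i)-p_T[\phi]\big|$ is at most $N_p^{-1/2}$ plus the right-hand side of \eqref{rate}.
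\end{theorem}

\begin{IEEEproof}
\emph{1) An exact chain.} Run the sweeps of Algorithm \ref{alg1} on $[0,T]$, starting from the true signal. Denote the paths by $X^{*0}=X,X^{*1},\dots$ and the centers by $\mu^{*1},\mu^{*2},\dots$. By invariance, each triple $(X^{*,k-1},Z,\mu^{*k})$ has the law of $(X,Z,\mu)$ in Theorem \ref{thm-exact}.

Let $A$ be the event that $X_t\notin\cC_t$ for some $t\le T$. If $\mu_t\notin\cC_t$, then $\cC_t$ lies on one side of a hyperplane through $\mu_t$. Theorem \ref{thm-exact} at time $t$ then gives $\PP(A\mid\cG_t)\ge1/2$. By continuity it suffices to consider rational $t$, so Doob's inequality yields
\[
\PP(\mu_t\notin\cC_t\text{ for some }t\le T)\le2\delta .
\]
Let $\Omega_n$ be the event that $X^{*,k-1}$ and $\mu^{*k}$ stay in the cubes for all $k\le n$. Then $\PP(\Omega_n^c)\le3n\delta$. On $\Omega_n$, every bandwidth in the first $n$ sweeps equals $\eps$.

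\emph{2) Comparison.} On the window, drive the clipped algorithm with the noises of the exact chain. With the same noises, run an auxiliary clipped chain. Its initial path is $\hat X+[X]$, and its $k$th starting center is $\hat X_{t_0}+[\mu_{t_0}^{*k}]$. This center is independent of the noises of the $k$th sweep on the window, so Proposition \ref{prop-contr} applies to the two clipped chains. On $\Omega_n$, pathwise uniqueness shows that the $n$th center of the auxiliary chain equals $\mu^{*n}$ on the window.

Let $v^k$ be the difference of the paths of the two clipped chains after $k$ sweeps, and $z^k$ that of their $k$th centers. We have $|v_t^0|^2\le dr^2$ and $|z_{t_0}^k|^2\le dr^2$. By \eqref{upper}, $\cE(v^0)\le20\kappa dr^2$. Put $q=(1+\frac1{5\kappa})^{-1}$. Then $q/(1-q)=5\kappa$, $q^{-1}\le1.1$ and $q\le e^{-1/(6\kappa)}$. Iterating Proposition \ref{prop-contr},
\[
\E|z_T^n|^2\le20\kappa dr^2q^{n-1}+(5\kappa+1)dr^2e^{-\lambda\tau/10}\le25\kappa dr^2\big(e^{-n/(6\kappa)}+e^{-\lambda\tau/10}\big).
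\]

\emph{3) Conclusion.} The density $p_T^{(n)}$ is the conditional mean of the last kernel of the clipped algorithm. By \eqref{rep}, $p_T$ is the conditional mean of the $n$th kernel of the exact chain. By Pinsker's inequality, the kernels of the two clipped chains differ by at most $|z_T^n|/\sqrt\eps$ in $L^1$. The auxiliary and exact kernels agree on $\Omega_n$ and differ by at most $2$ elsewhere. This proves \eqref{rate}. The last assertion holds because the particles are independent given $\cZ_T$.
\end{IEEEproof}

\subsection{Examples}

\begin{example}[Accurate sensors, signal noise of order one]
Let $\sigma=I$ and $H=\nu^{-1}I$, with any drift satisfying (A2). Take
\[
\hat X=0,\qquad\zeta=0,\qquad L=\nu^{-1},\qquad\eps=(\sqrt2-1)\nu,\qquad\lambda=(\sqrt2-1)\nu^{-1},\qquad r=\lambda/(100b).
\]
Then $\kappa<6$, and (B1)--(B3) hold for all $\nu$ below a threshold that depends only on $b$ and $\|J_0\|$. No observer is needed. Here $\delta$ is the probability that some coordinate of the signal exceeds the level $r$, of order $\nu^{-1}$, in absolute value before time $T$.
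\end{example}

\begin{example}[Partially observed Lorenz oscillators on any graph]
Let $x=(x^1,\dots,x^{d/3})$ with $x^j\in\R^3$, and let
\[
g^j(x)=g_{63}(x^j)+\sum_kc_{jk}(x^k-x^j),\qquad
g_{63}(y)=\big(10(y_2-y_1),\ 25y_1-y_2-y_1y_3,\ y_1y_2-\tfrac83y_3\big)^T,
\]
where $c_{jk}=c_{kj}\ge0$ and $\sum_kc_{jk}\le\bar c$. The graph may be complete. Let $\sigma=\nu I$, observe only $\nu^{-1}x_1^j$ at each node, and let $X_0\sim\N(\bar x,\nu^2I)$ with $|\bar x|_\infty\le\rho_0$. A single node has the drift and the observed coordinate of the Lorenz example in \cite{WL25}. We claim that there are $c,C,\nu_0>0$, depending only on $\bar c$ and $\rho_0$, such that for $\nu\le\nu_0$ and a suitable observer
\begin{equation}\label{network}
\E\big\|p_T^{(n)}-p_T\big\|_{L^1}\le\frac{C\sqrt d}\nu\big(e^{-cn}+e^{-c\tau}\big)+Cnd(1+T)e^{-c/\nu^2}.
\end{equation}
Thus, at a fixed small noise level, $n$ and $\tau$ of order $\log(d/\nu)$ give a small error for dimensions and horizons up to $e^{c/(4\nu^2)}$, provided $T\ge\tau$.

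\emph{1) A maximal inequality.} Suppose that, up to a stopping time, processes $e^j\in\R^3$ satisfy
\[
de^j=\Big(u^j+\sum_kc_{jk}(e^k-e^j)\Big)dt+dM^j,\qquad2(e^j)^Tu^j\le-|e^j|^2+C_2,
\]
with martingales such that $d\langle M^j\rangle\preceq C_1\nu^2I\,dt$ and $C_1\ge1$. Let $\phi(y)=\exp(c_1|y|^2/\nu^2)$ with $c_1=1/(8C_1)$. By convexity and symmetry, the coupling contributes at most $\sum_{j,k}c_{jk}(\phi(e^k)-\phi(e^j))=0$ to the drift of $\sum_j\phi(e^j)$. The remaining drift of each term is at most
\[
\frac{c_1}{\nu^2}\Big(-\frac12|e^j|^2+C_2+3C_1\nu^2\Big)\phi(e^j)\le Ce^{3c_1C_2/\nu^2}.
\]
By optional stopping, the probability that $\max_j|e^j|$ reaches a level $s$ before $T$ and before the stopping time is at most
\begin{equation}\label{max}
e^{-c_1s^2/\nu^2}\Big(\sum_j\E\phi(e_0^j)+CdTe^{3c_1C_2/\nu^2}\Big).
\end{equation}

\emph{2) The signal.} With $y_*=(0,0,35)^T$ we have $2(y-y_*)^Tg_{63}(y)\le-|y-y_*|^2+C$. Apply \eqref{max} to $e^j=X^j-y_*$. This gives a constant $\rho$ such that $\sup_{t\le T}|X_t|_\infty\le\rho$, except with probability at most $Cd(1+T)e^{-c/\nu^2}$.

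\emph{3) The assumptions.} On the plane of the last two coordinates, the symmetrized Jacobian $S_{63}$ of $g_{63}$ is $\operatorname{diag}(-2,-\frac{16}3)$. So there is $K_0\ge1$ with $S_{63}(y)\preceq2K_0{\bf e}_1{\bf e}_1^T-I$ for $|y|_\infty\le\rho$. The coupling is negative semidefinite, and hence $S(x)\preceq2K_0\nu^2H^TH-I$ for $|x|_\infty\le\rho$. Let $L\ge1$ bound $\|S\|$ on $\{|x|_\infty\le\rho+1\}$, uniformly in the graph. Then $\eps=c_L\nu^2$, where $c_L\in(0,1)$ solves $1=2Lc_L+c_L^2$. For any observer with $|\hat X_t|_\infty\le\rho$, conditions (B1)--(B3) hold with
\[
b=2,\qquad\zeta=\frac{c_L}{2K_0},\qquad\lambda=\frac\zeta2,\qquad r=\frac\lambda{200},\qquad\nu\le r .
\]
Moreover $\kappa=1/(c_L\lambda)$ depends on neither $d$ nor $\nu$.

\emph{4) The observer.} Let $d\check X_t=g(\check X_t)dt+K_0\nu^2H^T(dZ_t-H\check X_tdt)$ with $\check X_0=\bar x$. Let $\hat X$ be $\check X$ clipped to $[-\rho,\rho]^d$. For $e=X-\check X$, energy conservation gives
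\[
2(e^j)^T\big(g_{63}(X^j)-g_{63}(\check X^j)\big)=(e^j)^TS_{63}(X^j)e^j .
\]
So \eqref{max} applies with $C_2=0$ and $C_1=1+K_0^2$ until $|X|_\infty$ exceeds $\rho$. Until then, clipping does not increase the error in any coordinate. Taking $s=r$ gives $\delta\le Cd(1+T)e^{-c/\nu^2}$, and \eqref{network} follows from \eqref{rate}.
\end{example}

\section{Conclusions}\label{sec-con}

\IEEEPARstart{F}{or} linearly observed Lorenz-type systems with nondegenerate additive noise, the Gaussian mixture behind the decomposition method can be made unbiased at a positive bandwidth. That bandwidth is set by the dynamics through a Riccati equation, and not by the number of particles. Theorem \ref{thm-converse} shows that, among polynomial models, this property is specific to such systems. In particular it fails for the cubic sensor. The representation leads to a filter with equal weights and explicit feedback. It converges at every noise level, and under (B1)--(B3) its clipped form contracts at a rate that does not involve the dimension.

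Three limitations remain. The filter revisits past observations, so it is not recursive in the way the FPF is. We have counted sweeps of continuous-time equations and have not analyzed their discretization. Finally, the bound \eqref{rate} contains the term $6n\delta$, and our constants are too crude to certify the noise levels used in the experiments of \cite{WL25}. At those levels, Theorems \ref{thm-exact} and \ref{thm-alg} apply, but we have no explicit rate in the number of sweeps.

\end{document}
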